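# Asymptotically Tight Inapproximability of Minimum Irreducible Infeasible Subsystem Covers for Passive Gas Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An irreducible infeasible subsystem (IIS) cover is a set of constraints whose deletion makes an infeasible system feasible. Joormann and Pfetsch showed that minimum IIS covers of flow networks with $n$ nodes can be approximated within $cn$ for every constant $c>0$, and they proposed extending their study to gas networks. We consider connected, balanced, passive gas networks with the quadratic pressure loss law and potential bounds. In these networks, deleting the $n-1$ pipe equations of a spanning tree always restores feasibility. We prove that for every $\varepsilon>0$, with data encoded in binary, it is NP-hard to distinguish networks in which one deletion suffices from networks in which at least $n-n^\varepsilon$ are needed. Thus, unless P = NP, the trivial ratio $n-1$ for general covers and arc covers is asymptotically optimal. The same holds for the trivial ratio $n/2$ for node covers. Approximation within $n^{1-\varepsilon}$ remains NP-hard if all numerators and denominators are polynomially bounded and, for binary data, on graphs of treewidth at most five.

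## 1 Introduction

When a network model has no solution, one would like to know whether a few wrong data are to blame or the model is wrong throughout. A natural measure is the smallest number of constraints whose deletion restores feasibility. The deleted constraints must meet every irreducible infeasible subsystem (IIS), so they are called an *IIS cover*.

Joormann and Pfetsch [8] studied minimum IIS covers for linear network flows. They name stationary gas transport as a motivation and express the hope that their findings generalize to it. This article determines how far their approximation guarantee extends. We use the standard model of a passive gas network [10]:

$$x(\delta^+(v))-x(\delta^-(v))=b_v\qquad\forall\,v\in V,\tag{1a}$$

$$p_u-p_v=\beta_a\,x_a|x_a|\qquad\forall\,a=(u,v)\in A,\tag{1b}$$

$$\underline p_v\le p_v\le\overline p_v\qquad\forall\,v\in V.\tag{1c}$$

Here $G=(V,A)$ is a simple, weakly connected digraph with $n$ nodes, and $\delta^+(v)$ and $\delta^-(v)$ are the arcs leaving and entering $v$. The real variables are the flows $x$ and the potentials (squared pressures) $p$. The data are rational, encoded in binary, and satisfy $\beta>0$, $\underline p\le\overline p$, and $\sum_v b_v=0$.

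We allow negative potentials, since adding a constant to all bounds gives an equivalent system. The model has no flow bounds. Sufficiently wide ones could be added without affecting our hardness results.

Following [8], an *IIS node cover* (INC) contains only conservation constraints (1a). An *IIS arc cover* (IAC) contains only arc constraints, which here are the pipe equations (1b). A general cover may contain any constraints, including individual bounds from (1c). For an infeasible system (1), the three minimization problems are called MINC, MIAC, and MIC.

For linear flows, a minimum IAC has between $1$ and $n-1$ elements, and a minimum INC has between $2$ and $n$ [8, Lemmas 12 and 25]. Enumerating small covers then gives the ratio $cn$ for MIAC and MIC, for every constant $c>0$ [8, Theorem 14 and Corollary 29]. The size bounds remain valid for (1). Our main result is that it is NP-hard to tell their two ends apart, up to an additive $n^\varepsilon$. Unless P = NP, the ratio $cn$ is therefore unattainable for MIAC and MIC for every $c<1$.

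In Sect. 2, we show that the one degree of freedom gained by deleting a pipe equation can generate any sign pattern on many nodes. In Sect. 3, we construct a large family of tests of which very few can be passed, unless the tested potentials encode a solution of a PARTITION instance. Sect. 4 combines the two into the main result. Sect. 5 proves hardness within $n^{1-\varepsilon}$ for polynomially bounded data and, separately, for treewidth at most five.

### 1.1 Literature Overview

For linear systems with $d$ variables, minimum IIS covers can be approximated within $d+1$. On inputs of length $s$, they cannot be approximated within $2^{\log^{1-\varepsilon}s}$ unless NP has quasi-polynomial algorithms [1, 2]. For linear network flows, the lower bound in [8] is logarithmic. Even a lower bound of $n^{1-\varepsilon}$ would be compatible with the ratio $cn$ for all $c>0$. Finding a smallest infeasible subsystem is a different problem; see Fischetti [5] for recent work.

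The flow in a passive gas network is unique and is characterized by a convex minimization problem, see Collins et al. [3]. Hardness is known for potential-based flows with switchable arcs, see Groß et al. [7], and for the feasibility of bookings, see Thürauf [13]. Those problems involve many switches or many variable supplies. We are not aware of earlier approximation lower bounds for IIS covers of (1).

Our proofs use three known ideas. Disser and Skutella [4] let a single flow parameter run through all candidate solutions of a PARTITION instance. Composing folding maps to obtain exponentially many oscillations is familiar from neural networks, see Telgarsky [12]. Identifying a measure with few atoms from its moments by means of a nonnegative polynomial is classical [9].

### 1.2 Preparatory Observations

Let $\varphi(z):=\operatorname{sgn}(z)\sqrt{|z|}$. Then (1b) reads $x_a=\beta_a^{-1/2}\varphi(p_u-p_v)$. The function $\varphi$ is odd and strictly increasing, and $\varphi(\lambda z)=\sqrt\lambda\,\varphi(z)$ for $\lambda>0$. Moreover,

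$$\frac{|z-z'|}{2\sqrt L}\ \le\ |\varphi(z)-\varphi(z')|\ \le\ 2\sqrt{|z-z'|}\qquad\text{for } z,z'\in[-L,L].\tag{2}$$

The arguments of [8] give the following trivial guarantees.

**Lemma 1.** *Let (1) be infeasible. The pipe equations of any spanning tree form an IAC. The set of all conservation constraints is an INC, and every INC has at least two elements. Hence, MIC and MIAC are approximable within $n-1$, and MINC within $n/2$.*

*Proof.* Choose any $p$ satisfying (1c) and compute $x$ from (1b). Only conservation constraints can be violated. The violations sum to zero, so they can be removed by changing $x$ on a spanning tree. Finally, each conservation constraint is implied by the others, so deleting just one has no effect. ∎

Two of our reductions start from the NP-complete problem PARTITION [6]: given positive integers $w_1,\dots,w_N$, is there $\sigma\in\{\pm1\}^N$ with $\sum_i w_i\sigma_i=0$? We write $W:=\sum_i w_i$.

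## 2 Computing with a Single Free Pipe

In a gas network, neighboring nodes influence each other. We first describe an idealized model in which the influence goes one way.

**Definition 2.** A *circuit* consists of two input nodes $g_0^+,g_0^-$ and a sequence of further nodes $v_1,\dots,v_h$, called *gates*. Each gate $v$ has a nonempty set $\Gamma(v)$ of earlier nodes, its *parents*. It also has weights $\omega_{vu}\ge1$ for $u\in\Gamma(v)$, given by their rational squares, and a rational *bias* $c_v$. For $t\in[-2,2]$, the inputs have the *values* $z_{g_0^\pm}(t)=\pm t$. The value of a gate $v$ is the unique solution $z_v(t)$ of

$$\sum_{u\in\Gamma(v)}\omega_{vu}\,\varphi\big(z_v(t)-z_u(t)\big)=c_v.\tag{3}$$

By monotonicity of $\varphi$, changing every parent value by at most $\delta$ changes the solution of (3) by at most $\delta$.

The *graph* of a circuit has the arc $a_0:=(g_0^+,g_0^-)$ and the arcs $(v,u)$ for $u\in\Gamma(v)$. It is simple and weakly connected. With rapidly increasing resistances, it behaves like the circuit once the equation of $a_0$ is deleted.

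**Lemma 3.** *Suppose we are given a circuit, a rational $\delta\in(0,1]$, and an integer $R$ with $|z_v(t)|\le R$ for all $v$ and $t$. In polynomial time, one can compute resistances and balanced supplies on its graph with the following properties.*

*a. For every $t\in[-2,2]$, some $(x,p)$ satisfies (1a) at all nodes and (1b) on all arcs except $a_0$. It has $p_{g_0^\pm}=\pm t$, $x_{a_0}>0$, and $|p_v-z_v(t)|\le\delta$ for all $v$.*

*b. If a gate $v$ is not a parent of any gate, then (1a) at $v$ and (1b) on its incident arcs imply $\sum_{u\in\Gamma(v)}\omega_{vu}\varphi(p_v-p_u)=c_v$.*

*c. The equations (1a) and (1b) have no solution with $|p_v|\le R+1$ for all $v$.*

*Proof.* Let $L:=2R+2$, let $\Omega$ be the sum of all squared weights, and let $\eta:=\delta/(4h\Omega L)$. For $v=v_i$, set

$$\beta_{(v,u)}:=(\eta^i\omega_{vu})^{-2},\qquad b_v:=\eta^ic_v.$$

Set $\beta_{a_0}:=1$ and $b_{g_0^-}:=-2L$, and choose $b_{g_0^+}$ so that the supplies sum to zero. These numbers are rational and have polynomial encoding length. Part b follows by dividing (1a) by $\eta^i$.

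For part a, fix $p_{g_0^\pm}=\pm t$ and minimize the continuously differentiable function

$$\Phi(p):=\frac23\sum_{a=(u,v)\ne a_0}\beta_a^{-1/2}|p_u-p_v|^{3/2}-\sum_{i=1}^h b_{v_i}p_{v_i}$$

over the box $|p_{v_i}-z_{v_i}(t)|\le i\delta/h$, $i=1,\dots,h$. If the flows on the arcs other than $a_0$ are computed from (1b), then $\partial\Phi/\partial p_v$ is the net outflow of the gate $v$ minus $b_v$. In the box, all potential differences have absolute value at most $L$.

Suppose that the potential of $v=v_i$ is at its upper limit. Then $p_v-p_u\ge z_v(t)-z_u(t)+\delta/h$ for every parent $u$. By (2) and (3), the outflow to the parents exceeds $b_v$ by at least $\eta^i\delta/(2h\sqrt L)$. The arcs from later gates carry at most $\eta^{i+1}\Omega\sqrt L$ in total absolute value, which is half of that amount. Hence $\partial\Phi/\partial p_v>0$. Symmetrically, the derivative is negative at the lower limit.

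A minimizer therefore lies in the interior of the box, and so it satisfies (1a) at every gate. Choose $x_{a_0}$ so that (1a) holds at $g_0^-$. By balance, (1a) then holds at $g_0^+$ as well.

Finally, if all $|p_v|\le R+1$, the arcs at $g_0^-$ other than $a_0$ carry at most $\eta\Omega\sqrt L\le\sqrt L$ in total. Conservation at $g_0^-$ thus forces $x_{a_0}\ge2L-\sqrt L>\sqrt L$. This completes part a. It also proves part c, because the equation of $a_0$ would give $x_{a_0}\le\sqrt L$. ∎

The quadratic law allows a circuit to iterate the map $s\mapsto s^2-2$ exactly, up to scaling. This map doubles the angle in the representation $s=2\cos\vartheta$, so the iteration reads off binary digits of the angle.

**Lemma 4.** *Let $N\ge1$ and let $\delta\in(0,\frac12]$ be rational. Put $k:=3+\lceil\log_2(1/\delta)\rceil$ and $\rho:=4^{-kN}$. In time polynomial in $N$ and the encoding length of $\delta$, one can construct a circuit with at most $5kN$ gates, including output gates $o_1,\dots,o_N$, such that:*

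*a. All values lie in $[-2,2]$, and $|z_{o_i}(t)|\le(1-\delta)\rho$ for all $i$ and $t$.*

*b. For every $\sigma\in\{\pm1\}^N$, there is $t\in[-2,2]$ with $|z_{o_i}(t)-\rho\sigma_i|\le2\delta\rho$ for all $i$. If $\sigma_1=1$, then $t$ can be chosen positive.*

*Proof.* Let $s_0:=t$ and $s_{j+1}:=s_j^2-2$, so that all $s_j$ lie in $[-2,2]$. For $j\le k(N-1)$, we construct nodes $g_j^\pm$ with values $\pm4^{-j}s_j$, starting from the inputs.

Given $g_j^\pm$, let the gates $f_j^\pm$ each have the parents $g_j^+$ and $g_j^-$, unit weights, and bias $\pm2\cdot2^{-j}$. For $|s|\le2$,

$$\varphi\Big(1+\frac{s^2}4-s\Big)+\varphi\Big(1+\frac{s^2}4+s\Big)=\Big(1-\frac s2\Big)+\Big(1+\frac s2\Big)=2.$$

Hence $f_j^\pm$ has the value $\pm4^{-j}(1+s_j^2/4)$. Let $g_{j+1}^\pm$ have the single parent $f_j^\pm$, weight $\sqrt6$, and bias $\mp3\cdot2^{-j}$. Its value is

$$\pm4^{-j}\Big(1+\frac{s_j^2}4-\frac32\Big)=\pm4^{-(j+1)}s_{j+1}.$$

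For $i=1,\dots,N$, let $j:=k(i-1)$ and $\mu:=4^j\rho(1-\delta)/2\in(0,\frac12)$. The gate $o_i$ has the parents $g_j^+$ and $g_j^-$, squared weights $2(1+\mu)$ and $2(1-\mu)$, and bias $0$. Its value is the average of the parent values, weighted by the squared weights. That is,

$$z_{o_i}(t)=\mu\,4^{-j}s_j=(1-\delta)\rho\,s_{k(i-1)}/2.$$

This proves part a.

For part b, write $\sigma_i=(-1)^{e_i}$ with $e_i\in\{0,1\}$. Let $\xi:=\sum_i e_i2^{-k(i-1)}$ and $t:=2\cos(\pi\xi)$, so that $s_j=2\cos(2^j\pi\xi)$. The number $2^{k(i-1)}\xi$ is the sum of an even integer, $e_i$, and a remainder in $[0,2^{1-k}]$. Therefore

$$|s_{k(i-1)}/2-\sigma_i|\le\pi2^{1-k}\le\delta.$$

This gives the required estimate, and the case $i=1$ gives the sign of $t$. ∎

## 3 Characteristics of the Tests

A cover with almost $n$ elements can disable the whole circuit of Lemma 4. Our tests must therefore reject arbitrary real potentials at the outputs, with no assumption on their size.

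For an integer $q\ge2$, define the *threshold* $\theta_q:=q^2+1/(4q^2)$. Then $\sqrt{\theta_q\pm1}=q\pm1/(2q)$. Every solution $\sigma$ of PARTITION thus satisfies

$$\sum_{i=1}^N w_i\,\varphi(\theta_q-\sigma_i)=Wq\qquad\text{for all }q\ge2.\tag{4}$$

We say that $\alpha\in\mathbb R^N$ *passes test $q$ with tolerance $\tau$* if

$$\Big|\sum_{i=1}^N w_i\,\varphi(\theta_q-\alpha_i)-Wq\Big|\le\tau.\tag{5}$$

Let $J(\alpha):=\{i: |\alpha_i-1|<1\}$. The number of tests that can be passed without solving PARTITION grows only polylogarithmically with the number of tests offered.

**Lemma 5.** *Let $w_1,\dots,w_N$ be positive integers and let $K\ge2$ be an integer. There are a number $Z=O(N\log K\log(WK))$ and a polynomial-time computable rational $\tau\in(0,1)$ with $\log(1/\tau)=O(\log K\log(WK))$ such that the following holds. If $\alpha\in\mathbb R^N$ passes more than $Z$ of the tests $q=2,\dots,K+1$ with tolerance $\tau$, then $\sum_{i\in J(\alpha)}w_i=W/2$.*

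*Proof.* Let $\Theta:=(K+2)^2$. The thresholds lie in $(4,\Theta-1)$ and are more than $4$ apart. Put

$$\zeta:=(4W\Theta^3)^{-2},\qquad E:=\zeta^{9/2}/16.$$

Let $D\ge6$ be the smallest integer with $WD^44^{5-D}\le E/2$, so that $D=O(\log(WK))$. Define

$$\tau:=\frac{E}{2D^7\Theta^D},\qquad Z:=2(N+2)(2+\log_{5/4}\Theta)\,D.$$

Consider the function

$$F(\theta):=\sum_i w_i\,\varphi(\theta-\alpha_i)-\frac W2\big(\varphi(\theta-1)+\varphi(\theta+1)\big).$$

It is smooth outside $S:=\{\alpha_1,\dots,\alpha_N,1,-1\}$, and $|F(\theta_q)|\le\tau$ for every passed test $q$.

*Step 1: Many passed thresholds lie in an interval far from $S$.* For each passed threshold, record a nearest point $s\in S$, the side of $s$ on which the threshold lies, and an index. The index is $\lfloor\log_{5/4}|\theta_q-s|\rfloor$ if $|\theta_q-s|\ge1$, and $-1$ otherwise. Since $1\in S$, the distance $|\theta_q-s|$ is less than $\Theta$. So there are at most $Z/D$ different records, and some $D$ thresholds $t_1<\dots<t_D$ share one.

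Their common index $j$ is not $-1$, because the thresholds are more than $4$ apart. Let $d:=(5/4)^j\ge1$ and $I:=[t_1,t_D]$. Then $I$ has length at most $d/4$. The points having $s$ as a nearest point of $S$ form an interval, so $I$ has distance at least $d$ from $S$.

*Step 2: The first five derivatives of $F$ are small on $I$.* For $z\neq0$ and $l\ge1$,

$$\varphi^{(l)}(z)=\gamma_l\,|z|^{-1/2}z^{1-l},\qquad\gamma_l:=\tfrac12\big(\tfrac12-1\big)\cdots\big(\tfrac12-l+1\big).\tag{6}$$

We have $\frac14\le|\gamma_l|\le(l-1)!/2$. In particular, $|F^{(D)}|\le W(D-1)!\,d^{1/2-D}$ on $I$.

Let $P$ be the polynomial of degree less than $D$ that interpolates $F$ at $t_1,\dots,t_D$, and let $1\le l\le5$. The Newton form of $P$ has $D$ terms. Each coefficient is a divided difference of absolute value at most $D\tau$, since the interpolation points are more than $1$ apart. The $l$-th derivative of each Newton basis polynomial is bounded by $D^5\Theta^D$ on $I$. Thus

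$$|P^{(l)}|\le\tau D^7\Theta^D=E/2\qquad\text{on }I.$$

By Rolle's theorem, $(F-P)^{(l)}$ has at least $D-l$ distinct zeros in $I$. The remainder formula for interpolation at these zeros gives, on $I$,

$$|(F-P)^{(l)}|\le\frac{(d/4)^{D-l}}{(D-l)!}\,W(D-1)!\,d^{1/2-D}\le WD^44^{5-D}\le E/2.$$

Hence $|F^{(l)}|\le E$ on $I$ for $l=1,\dots,5$.

*Step 3: These derivatives determine a partition.* Fix $\theta\in I$. Let $r_i:=1/(\theta-\alpha_i)$ and $r_\pm:=1/(\theta\mp1)$, so that $1/\Theta\le r_-<r_+<1/3$. For a function $g$, write

$$\mathcal L(g):=\sum_i w_i\,g(r_i)-\frac W2\big(g(r_+)+g(r_-)\big).$$

By (6), $F^{(l)}(\theta)=\gamma_l\,\mathcal L(|r|^{1/2}r^{l-1})$. Step 2 therefore yields

$$\big|\mathcal L\big(|r|^{1/2}U(r)\big)\big|\le16E\tag{7}$$

for every polynomial $U$ of degree at most four whose coefficients have absolute values summing to at most $4$.

First take $U(r)=(r-r_+)^2(r-r_-)^2$. The terms at $r_\pm$ vanish and all other terms are nonnegative. Hence $|r_i|^{1/2}U(r_i)\le16E=\zeta^{9/2}$ for every $i$. It follows that $r_i$ is within $\zeta$ of some $\hat r_i\in\{0,r_+,r_-\}$.

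If $\hat r_i=r_\pm$, then $|\alpha_i\mp1|=|1/r_i-1/r_\pm|\le2\Theta^2\zeta<1$. If $\hat r_i=0$, then $|\theta-\alpha_i|\ge1/\zeta>2\Theta$. Consequently, $J(\alpha)=\{i:\hat r_i=r_+\}$.

Next take $U(r)=r-r_-$ and $g(r):=|r|^{1/2}U(r)$. Then $g(0)=g(r_-)=0$ and $g(r_+)=2r_+^{3/2}r_-\ge2\Theta^{-3}$. Moreover,

$$|g(r_i)-g(\hat r_i)|\le\sqrt\zeta\,|r_i-r_-|+\sqrt{\hat r_i}\,\zeta\le2\sqrt\zeta.$$

Replacing each $r_i$ by $\hat r_i$ in (7) gives

$$\Big|\sum_{i\in J(\alpha)}w_i-\frac W2\Big|\cdot2\Theta^{-3}\le16E+2W\sqrt\zeta<\Theta^{-3}.$$

The difference on the left is a multiple of $1/2$, so it is zero. ∎

## 4 Complexity of Minimum IIS Cover in Gas Networks

Each test can be carried out by a single node. We describe the construction with a variable number of copies, since Sect. 5.2 needs more than one.

Suppose we are given a PARTITION instance $w$, a finite nonempty set $Q$ of integers $q\ge2$, a rational $\tau\in(0,1)$, and an integer $H\ge1$. Put $\delta:=(\tau/(4W))^2$. Take $H$ copies of the circuit of Lemma 4 and identify their inputs. To each copy, add one *test node* $y_q$ for every $q\in Q$. This is a gate whose parents are the outputs $o_1,\dots,o_N$ of its copy, with weights $w_1,\dots,w_N$ and the rational bias $\sqrt\rho\,Wq$.

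If all its parents had the value $0$, then $y_q$ would have the value $\rho q^2$. Since the outputs are bounded by $\rho$, all values in the circuit are bounded by $R:=(\max Q)^2+2$. Apply Lemma 3 with this $R$ and with accuracy $\delta\rho$, and impose the bounds

$$[\underline p_v,\overline p_v]:=\begin{cases}[\rho(\theta_q-3\delta),\ \rho(\theta_q+3\delta)],&v\text{ is a test node }y_q,\\ [-\rho,\ \rho],&v\text{ is an output},\\ [-R-1,\ R+1],&\text{otherwise.}\end{cases}$$

Call the resulting network $\mathcal N(w,Q,\tau,H)$. It can be computed in time polynomial in $H$ and the encoding lengths of $w$, $Q$, and $\tau$.

A test node is *intact* with respect to a cover if the cover contains neither its conservation constraint, nor one of its bounds, nor the equation of an incident arc. No two test nodes are adjacent, so each deleted constraint affects at most one of them.

**Lemma 6.** *The network $\mathcal N(w,Q,\tau,H)$ is infeasible and has the following properties.*

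*a. If the PARTITION instance has a solution, then the equation of $a_0$ alone is an IAC, and the conservation constraints at $g_0^+$ and $g_0^-$ form an INC.*

*b. Let $(x,p)$ satisfy all constraints outside some cover, and let $y_q$ be intact. Then the vector $\alpha=(p_{o_i}/\rho)_i$, formed from the outputs of its copy, passes test $q$ with tolerance $\tau$.*

*Proof.* All bounds lie in $[-R-1,R+1]$, so infeasibility follows from Lemma 3c.

For part a, let $\sigma$ be a solution and choose $t$ by Lemma 4b. If the outputs had the values $\rho\sigma_i$ exactly, then $y_q$ would have the value $\rho\theta_q$ by (4). Its actual value is therefore within $2\delta\rho$ of $\rho\theta_q$. Lemma 3a gives a point $(x,p)$ whose potentials are within $\delta\rho$ of the values. Together with Lemma 4a, this shows that all bounds hold. So only the equation of $a_0$ can be violated. If we recompute $x_{a_0}$ from that equation, only conservation at $g_0^+$ and $g_0^-$ can be violated.

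For part b, Lemma 3b gives $\sum_i w_i\varphi(p_{y_q}/\rho-\alpha_i)=Wq$. The bounds give $|p_{y_q}/\rho-\theta_q|\le3\delta$. By (2), the left side of (5) is at most $2W\sqrt{3\delta}\le\tau$. ∎

**Theorem 7.** *Let $0<\varepsilon<1$ be fixed. For infeasible systems (1) with binary data, it is NP-hard to distinguish between the following cases.*

*a. There are an IAC of size $1$ and an INC of size $2$.*

*b. Every IIS cover has at least $n-n^\varepsilon$ elements.*

*Proof.* Given a PARTITION instance, let $\Lambda:=N+\lceil\log_2W\rceil$. Multiplying all weights by a constant, we may assume that $\Lambda$ is sufficiently large in terms of $\varepsilon$. Put $K:=\Lambda^{\lceil3/\varepsilon\rceil}$, take $\tau$ and $Z$ from Lemma 5, and construct $\mathcal N(w,\{2,\dots,K+1\},\tau,1)$. This takes polynomial time. If the instance has a solution, then case a holds by Lemma 6a.

Suppose that it has no solution. Consider any cover and a point satisfying the remaining constraints. By Lemmas 5 and 6b, at most $Z$ of the $K$ test nodes are intact. The cover thus has at least $K-Z$ elements.

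It remains to compare $K-Z$ with $n$. In Lemma 4 we have $k=O(\log(W/\tau))=O(\Lambda\log\Lambda)$. Hence both $n-K\le5kN+2$ and $Z$ are $O(\Lambda^2\log\Lambda)$. Their sum is at most $\Lambda^3\le K^\varepsilon\le n^\varepsilon$, so case b holds. ∎

**Corollary 8.** *Let $0<\varepsilon<1$. Unless P = NP, no polynomial-time algorithm for systems (1) with binary data approximates MIC or MIAC within a ratio smaller than $n-n^\varepsilon$, or MINC within a ratio smaller than $(n-n^\varepsilon)/2$. In particular, none of the three ratios in Lemma 1 can then be multiplied by a constant $c<1$.*

*Proof.* Such an algorithm would return fewer than $n-n^\varepsilon$ constraints in case a of Theorem 7, which is impossible in case b. ∎

**Remark 9.** The nonlinearity of (1b) is essential. Under the linear law $p_u-p_v=\beta_ax_a$, Lemma 1 still holds, and all sets of at most $1/c$ constraints can be checked by linear programming. The argument of [8, Theorem 14] then gives the ratio $cn$ for every $c>0$.

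## 5 Boundaries of the Hardness

The networks of Theorem 7 contain long numbers and have unbounded treewidth. Removing either feature still leaves a nearly linear gap.

### 5.1 Polynomially Bounded Data

Here we omit the circuit and let the small cover control the outputs directly.

**Theorem 10.** *Let $0<\varepsilon<1/2$ be fixed. Consider infeasible systems (1) in which all numerators and denominators are bounded by a polynomial in $n$. It is NP-hard to distinguish those with an IAC and an INC of size at most $n^\varepsilon$ from those in which every IIS cover has at least $n-n^{1/2+\varepsilon}$ elements.*

*Proof.* We reduce from positive 2-in-4 SAT, which is NP-complete by Schaefer's theorem [11]. An instance has $N\ge2$ variables and $M$ clauses, each listing four variable occurrences. The question is whether some assignment makes exactly two occurrences true in every clause. We may assume that every variable occurs and, by repeating clauses, that $\Lambda:=N+M$ is sufficiently large. Let $m_{ci}$ be the number of occurrences of variable $i$ in clause $c\in\{1,\dots,M\}$.

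Let $e:=\lceil1/\varepsilon\rceil$. By trial division, find a prime $K+1$ with $\Lambda^e<K+1\le2\Lambda^e$. For $j=1,\dots,K$, define the positive integers

$$w^{(j)}_i:=\sum_{c=1}^M\big(j^c\bmod(K+1)\big)\,m_{ci},\qquad W^{(j)}:=\sum_iw^{(j)}_i.$$

The network contains a path $o_1,\dots,o_N$ with unit resistances and potential bounds $[-1,1]$. For $j=1,\dots,K$ and $q=2,\dots,K+1$, it has a test node $y_{j,q}$ with supply $W^{(j)}q$ and both bounds equal to $\theta_q$. This node has an arc of resistance $(w^{(j)}_i)^{-2}$ to each $o_i$.

The node $o_1$ has the demand $2+(K+2)K\sum_jw^{(j)}_1$. This exceeds the inflow permitted by (1b) and (1c), so the system is infeasible. The supply of $o_2$ balances the network, and the other $o_i$ have supply $0$. We have $n=K^2+N$, and all numerators and denominators are polynomially bounded.

Given a satisfying assignment, let $p_{o_i}=1$ if variable $i$ is true and $p_{o_i}=-1$ otherwise. Then $\sum_iw^{(j)}_ip_{o_i}=0$ for every $j$. Let $p_{y_{j,q}}=\theta_q$ and compute $x$ from (1b). By (4), conservation holds at all test nodes. So the conservation constraints at the $o_i$ form an INC. Their violations can be routed along the path, so the equations of the path form an IAC. Both covers have at most $N\le n^\varepsilon$ elements.

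Now suppose that there is no satisfying assignment. Consider any cover and a point satisfying the remaining constraints, and let $\alpha_i:=p_{o_i}$. The integers

$$d_c:=\sum_{i\in J(\alpha)}m_{ci}-2$$

lie in $[-2,2]$ and are not all zero. Furthermore,

$$\sum_{i\in J(\alpha)}w^{(j)}_i-\frac{W^{(j)}}2\equiv\sum_{c=1}^Md_c\,j^c\pmod{K+1}.$$

The right side is a nonzero polynomial in $j$ of degree at most $M$ over a prime field. Hence the left side is zero for at most $M$ values of $j$.

If $y_{j,q}$ is intact, then $\alpha$ passes test $q$ for the weights $w^{(j)}$ with tolerance $0$. For each of the other values of $j$, Lemma 5 therefore allows only $O(N\log^2K)$ intact nodes $y_{j,q}$. In total, $K\cdot O(\Lambda\log^2\Lambda)$ test nodes are intact. For large $\Lambda$, the cover thus has at least $n-K\Lambda^2\ge n-n^{1/2+\varepsilon}$ elements. ∎

Since $\varepsilon$ is arbitrary, MIC, MIAC, and MINC are NP-hard to approximate within $n^{1-\varepsilon}$ on such data, for every $\varepsilon>0$.

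### 5.2 Bounded Treewidth

If the bounds of the outputs are kept, two tests suffice. Taking many copies ensures that a small cover leaves one copy untouched.

**Theorem 11.** *Let $0<\varepsilon<1$ be fixed. Consider infeasible systems (1) with binary data on graphs of treewidth at most five. It is NP-hard to distinguish those with an IAC of size $1$ and an INC of size $2$ from those in which every IIS cover has at least $n^{1-\varepsilon}$ elements.*

*Proof.* Given a PARTITION instance, let $Q:=\{2,10W\}$ and $\tau:=1/(10^4W)$. Let $n_0$ be the number of nodes of $\mathcal N(w,Q,\tau,1)$. Construct $\mathcal N(w,Q,\tau,H)$ with $H:=n_0^{\lceil1/\varepsilon\rceil}$. Then $n\le Hn_0\le H^{1+\varepsilon}$, so $H\ge n^{1-\varepsilon}$.

A path decomposition of one copy is obtained by listing, for increasing $j$, the following bags whenever their nodes exist:

$$\{g_j^+,g_j^-,o_i\}\ \text{ if }j=k(i-1),\qquad\{g_j^+,g_j^-,f_j^+,f_j^-\},\qquad\{f_j^+,f_j^-,g_{j+1}^+,g_{j+1}^-\}.$$

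Add the two test nodes of the copy to each of its bags, and attach its first bag to a root bag $\{g_0^+,g_0^-\}$. This gives a tree decomposition of width at most five.

If the instance has a solution, Lemma 6a supplies the small covers. Conversely, suppose that a cover has fewer than $H$ elements. Then in some copy, both test nodes are intact and no bound of an output is deleted. By Lemma 6b, some $\alpha\in[-1,1]^N$ passes both tests.

For $q\ge2$, define

$$\psi_{q,i}:=\sqrt{\theta_q-\alpha_i}-q+\frac{\alpha_i}{2q}=\frac{1-\alpha_i^2}{4q^2\big(\sqrt{\theta_q-\alpha_i}+q-\alpha_i/(2q)\big)}.$$

The bracket in the denominator lies in $[q,3q]$, so

$$\frac{1-\alpha_i^2}{12q^3}\le\psi_{q,i}\le\frac1{4q^3}.$$

With $\mu:=\sum_iw_i\alpha_i$, test $q$ states that $|\sum_iw_i\psi_{q,i}-\mu/(2q)|\le\tau$. For $q=10W$, this gives

$$|\mu|\le\frac W{2q^2}+2q\tau<\frac1{100}.$$

For $q=2$, it then gives

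$$\sum_iw_i(1-\alpha_i^2)\le96\Big(\tau+\frac{|\mu|}4\Big)<\frac12.$$

Let $\sigma_i:=1$ if $\alpha_i\ge0$ and $\sigma_i:=-1$ otherwise. Since $|\sigma_i-\alpha_i|\le1-\alpha_i^2$, the integer $\sum_iw_i\sigma_i$ has absolute value less than $1$. Hence $\sigma$ solves the PARTITION instance. ∎

**Remark 12.** Replacing $\sigma$ by $-\sigma$ if necessary, the point in Lemma 6a can be chosen with $t>0$. It then has $x_{a_0}>0$ and $p_{g_0^+}>p_{g_0^-}$. So deciding feasibility is NP-hard, for binary data and treewidth at most five, if a single pipe equation is replaced by the idealized control valve conditions $x_a\ge0$ and $p_u\ge p_v$.

## 6 Outlook

For passive gas networks with binary data, the size bounds of [8] remain valid, and the approximation ratios they imply are asymptotically optimal unless P = NP. This says nothing about the gap that [8] leaves for linear flow networks, where Remark 9 and [8, Theorem 14] show that the behavior is different.

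Three questions remain open. First, Theorem 10 needs up to $n^\varepsilon$ deletions in the positive case, and we do not know whether a single deletion is hard to recognize when the data are polynomially bounded. Second, our constructions are not planar and have nodes of large degree, unlike typical pipeline networks. Third, Lemma 4 relies on an identity specific to the quadratic law. Other exponents, such as those used for water networks, would need a different folding map.
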